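\documentclass{article}
\usepackage{amsmath,amssymb,url}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\x{{\bf x}}
\def\w{{\bf w}}
\def\a{{\bf a}}
\def\bb{{\bf b}}
\def\e{{\bf e}}
\def\g{{\bf g}}
\def\s{{\bf s}}
\def\vv{{\bf v}}
\def\0{{\bf 0}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\subst{{\rm Subst}}

\title{Time, Memory and Regret in Prediction of Locally Stationary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Online regression is considered for a source that switches $k$ times, at unknown
moments, among a few linear generators in $\R^d$. With unlimited resources each
generator has to be learned only once, and the regret over $T$ steps is
$O((d+k)\ln T)$. Learning anew after each switch costs $O(kd\ln T)$. The best
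known lower bound for efficient algorithms has the order $k\sqrt d$. Lower
bounds linear in $d$ are obtained, already for two generators. It is proved
unconditionally that an algorithm with $S$ bits of memory has regret
$\Omega(kd\ln(T/S))$ once $T/S$ exceeds a polynomial in $kd$. An algorithm with
running time $O(T^c)$ and regret $O((d+k+kd/c)\ln T)$ is constructed, and this
trade-off is shown to be optimal if noisy polynomial interpolation is hard.
A cost per switch linear in $d$ is also derived from the planted $k$-SUM
assumption. For horizons polynomial in $d$, the bound $kd^{1-o(1)}$ is derived
from a new assumption, whose low-degree version is proved.
\end{abstract}

\section{Introduction}

A locally stationary source consists of a few generators that take turns in
transforming signals into responses. Predictor sees the pairs (``signal'',
``response''), but is told neither which generator is working nor when it is
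replaced. The same generator returns many times, so one would like to learn it
once and afterwards only recognize it.

For a finite set of experts this wish can be fulfilled. The Fixed Share method
of \citet{HeW98} competes with sequences of experts, and the method of mixing
past posteriors (MPP) of \citet{BoW02} pays the full price of finding an expert
only on its first appearance. \citet{VT23} bring this approach to regression.
They train a new expert on a window at every step and aggregate all the experts
built so far. Their bound compares Predictor with these experts. The passage to
the generators themselves is left as a hypothesis, and the cost of maintaining
the experts is noted as a weakness of the scheme. We ask how well one can compete
with the generators when time or memory is limited.

Let there be $m$ linear generators in $\R^d$, $k$ switches and $T$ steps. Two
methods are known. MPP applied to a fine net of the unit ball has regret
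$O(md\ln T+k\ln(mT))$, but keeps $T^{\Theta(d)}$ weights. Aggregation of
regression algorithms started at different moments is efficient, but learns each
interval of stationarity from the beginning. Its regret is $O(kd\ln T)$, or
$O(kd\ln^2T)$ when only $O(\ln T)$ of these algorithms are kept \citep{HaS09}.
Efficient long-term memory for linear predictors was obtained by \citet{HPT20},
with regret growing as $\sqrt T$.

The closest work is that of \citet{ABH26}. Under the hypergraphic planted clique
conjecture they prove that, for $m=2$, polynomial-time algorithms have regret at
least $(k\sqrt d)^{1-o(1)}$. They ask for the optimal rate, which they leave
between $k\sqrt d$ and $kd$. The results below identify the upper end as the
answer. All our lower bounds use two generators, one of which is zero.

\begin{enumerate}
\item {\it Memory, without assumptions.} With $S$ bits of memory and unlimited
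time the regret is $\Omega(kd\ln(T/S))$, provided $T\ge C(kd)^6S$. For
$S=T^{1-\epsilon}$, $1/\min\{d,k\}\le\epsilon<1/2$ and large $T$, the optimal
regret is $\Theta(\epsilon kd\ln T)$ (Theorems~\ref{th-mem-up}
and~\ref{th-mem-low}).
\item {\it Time, long horizons.} Fix $d$ and $k$ and let $T\to\infty$. If noisy
polynomial interpolation is hard, the optimal regret in time $O(T^c)$ is
$\Theta((kd/c)\ln T)$ for $c$ between $8$ and a constant fraction of $\min\{d,k\}$
(Theorems~\ref{th-time-up} and~\ref{th-npi}). Under the planted $k$-SUM
assumption alone, a polynomial-time bound $(Cd+kg(d))\ln T$ forces
$g(d)=\Omega(d)$ (Theorem~\ref{th-sum}).
\item {\it Time, polynomial horizons.} For $k=d^\theta$ and $T=d^{O(1)}$, which is
the regime of \citet{ABH26}, the polynomial-time regret is $\Omega(kd/\ln^2d)$
(Theorem~\ref{th-slab}). This rests on a new assumption. We prove its low-degree
version (Proposition~\ref{prop-ld}), but we do not derive it from an established
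conjecture.
\end{enumerate}

The lower bounds also hold for online convex optimization with exp-concave
losses, since a point $\w_t$ chosen before the signal $\x_t$ is seen defines the
forecast $(\w_t\cdot\x_t)$.

The common idea of the proofs is as follows. A nonzero generator works on a few
short intervals, which are scattered among many intervals of pure noise. Each of
its intervals, and in the time bounds each small group of them, looks like noise.
An algorithm with small regret must nevertheless gain on these intervals, and so
it has to find several of them at once. A bounded memory cannot hold enough
candidates, and a fast algorithm cannot examine enough groups.

Several ingredients come from earlier work. We use Predictor's gain as a test
statistic, as \citet{ABH26} do. The memory argument treats a simple version of
the needle problem for streams (see \citealt{LoZ23}). Memory bounds for continual
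learning with known task boundaries were proved by \citet{CPP22}. Cutting numbers
into digits and enumerating the carries is a device used by \citet{ALW14}.

\section{Preliminaries}

\subsection{Prediction of locally stationary data}

The game is played according to the following protocol. The parameters $T$, $d$,
$k$ and $m$ may be known to Predictor.

\medskip
\noindent{\bf Protocol 1}
{\small
\medskip\hrule\medskip
\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item A signal $\x_t\in\R^d$ with $\|\x_t\|\le1$ is announced.
\item Predictor chooses a forecast $\gamma_t\in[-1,1]$.
\item A response $y_t\in[-1,1]$ is announced, and Predictor loses $(\gamma_t-y_t)^2$.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\medskip
}

Let $H_T$ be the total loss of Predictor. A {\it composite generator} $E$ is a
sequence $\w_1,\dots,\w_T$ in the Euclidean unit ball that takes at most $m$ values
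and changes at most $k$ times. Its loss is $L_T(E)=\sum_t((\w_t\cdot\x_t)-y_t)^2$.
The regret of Predictor is
$$
R_T(m,k)=\sup\left(\E H_T-\min_EL_T(E)\right).
$$
The supremum is over data sequences fixed in advance, and the expectation is over
Predictor's random bits. We write $R_T(k)=R_T(2,k)$ and assume $d,k,T\ge2$.

All input numbers have $O(\ln T)$ binary digits. Running time means the total
time for $T$ steps. Predictor has $S$ bits of memory if between two steps it is
in one of $2^S$ states. Such a Predictor may know $t$, and its computation
within a step is not restricted.

\subsection{Aggregating Algorithm and local regression}

Two known results will be used. In the first, each expert has the weight
(prior weight)$\times\exp(-\frac12\,\mbox{past loss})$, and the forecast is obtained
from the experts' forecasts and normalized weights by Vovk's substitution
function $\subst$.

\begin{proposition}[\citealt{Vov98}, \citealt{Vov01}]\label{prop-aa}
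For finitely many experts with forecasts in $[-1,1]$, total losses $L_{i,T}$ and
prior distribution $\pi$, the Aggregating Algorithm {\bf AA} satisfies
$H_T\le L_{i,T}+2\ln(1/\pi_i)$ for every $i$.
\end{proposition}

The algorithm {\bf AAR} outputs
$\x_t'(I+\sum_{i\le t}\x_i\x_i')^{-1}\sum_{i<t}y_i\x_i$, truncated to $[-1,1]$.

\begin{proposition}[\citealt{Vov01}, \citealt{AzW01}]\label{prop-aar}
On any sequence of length at most $n$, the loss of {\bf AAR} exceeds that of any
fixed $\w$ with $\|\w\|\le1$ by at most $B(n)=1+d\ln(1+n/d)$.
\end{proposition}

\subsection{Hiding a generator in noise}

An {\it example} is a pair $(\bb,\sigma)$ with $\bb\in\R^d$ and $\sigma=\pm1$.
A random sequence of examples is {\it fair} if each sign is uniform given its own
vector $\bb$ and all earlier examples. The {\it margin} of $\s$ on an example is
$\sigma(\bb\cdot\s)$. A sequence has an {\it $\ell$-fit of size $Z$} if there are
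a vector $\s$ with $\|\s\|\le1$ and $\ell$ disjoint stretches of consecutive
examples on which all margins of $\s$ lie in $[0,1]$ and add up to at least $Z$.

Let $N\ge4$ be a power of two that bounds all the norms $\|\bb\|$. We convert each
example into $N^2-1$ steps of Protocol~1. On these steps the signal is $\bb/N$, and
the responses are uniform random signs, conditioned on their sum having the
sign $\sigma$. If fewer than $T$ steps result, steps with $\x_t=\0$, $y_t=0$ are
appended. The {\it gain} of Predictor is
$$
G=\sum_t y_t^2-H_T=\sum_t(2y_t\gamma_t-\gamma_t^2).
$$

\begin{lemma}\label{lem-gain}
1) If the examples are fair, then $\E e^{G/2}\le1$. The same holds for the gain on
any stretch of examples that is fair given Predictor's state at its beginning.

2) If a fixed sequence of examples has an $\ell$-fit of size $Z$ and $2\ell\le k$,
then $\E G\ge Z/3-R_T(k)$.
\end{lemma}

\emph{Proof.} 1) Since $N^2-1$ is odd and $\sigma$ is uniform, the responses of
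an example are independent uniform signs given its signal and the past. Hence
$e^{y_t\gamma_t-\gamma_t^2/2}$ has conditional mean
$e^{-\gamma_t^2/2}\cosh\gamma_t\le1$. On appended steps this factor is at most~$1$.

2) Let $E$ be equal to $\s$ on the $\ell$ stretches and to $\0$ elsewhere. It has at
most $2\ell$ switches. Consider an example of these stretches with margin $z$ and sum
of responses $Y$. Its contribution to $\sum_ty_t^2-L_T(E)$ is
$2z|Y|/N-(N^2-1)z^2/N^2$. By the Khintchine inequality with the constant of
\citet{Sza76}, $\E|Y|\ge\sqrt{(N^2-1)/2}\ge2N/3$. So the mean contribution is at
least $4z/3-z^2\ge z/3$. It remains to apply the definition of regret. $\Box$

\begin{corollary}\label{cor-test}
Let $\bar G$ be the average gain in $T^3$ independent repetitions of the conversion
and the game, with the same examples. For fair examples
$\Pr\{\bar G\ge z\}\le e^{-z/2}$. Under the conditions of item 2),
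$\Pr\{\bar G\ge Z/3-R_T(k)-1\}\ge1-4/T$.
\end{corollary}

\emph{Proof.} The first claim follows from the Jensen and Markov inequalities.
The second is the Chebyshev inequality, since $-3T\le G\le T$. $\Box$

\medskip

An exact linear equation supplies one example for every binary digit of its
right-hand side. Let $\a\in\R^d$ and $\bar u=\sum_{i=1}^n\sigma_i2^{-i}$, where
$\sigma_i=\pm1$. The {\it examples of the pair $(\a,\bar u)$} are
$(\bb_i,\sigma_i)$, $i=1,\dots,n$, where
$$
\bb_i=d\,2^{i-1}\Big(\a-\e_d\sum_{j<i}\sigma_j2^{-j}\Big)
$$
and $\e_1,\dots,\e_d$ is the standard basis. We have
$\|\bb_i\|\le d\,2^{n-1}(\|\a\|+1)$. For a fixed $\a$ and independent uniform signs
these examples are fair.

\begin{lemma}\label{lem-digits}
Let $\vv\in[-1,1]^d$, $v_d=1$ and $(\a\cdot\vv)=\bar u$. Then the margins of
$\s=\vv/d$ on the examples of $(\a,\bar u)$ lie in $[0,1]$ and add up to at least $n/3$.
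\end{lemma}

\emph{Proof.} Put $z_i=(\bb_i\cdot\s)=\sum_{j\ge i}\sigma_j2^{i-j-1}$ and $z_{n+1}=0$.
Then $z_i=(\sigma_i+z_{i+1})/2$. So $|z_i|<1$, the sign of $z_i$ is $\sigma_i$, and
$2|z_i|+|z_{i+1}|\ge1$. Summation over $i$ gives $3\sum_i|z_i|\ge n$. $\Box$

\section{Algorithms for tracking of recurring generators}

We give each expert a notebook for every generator, with room for $h$ past
intervals. An interval is worth writing down only if it was predicted badly, a
rule familiar from lifelong learning \citep{BBV15}. By Proposition~\ref{prop-aar}
this cannot happen often. The unknown intervals are guessed in the manner of
Fixed Share.

A {\it state} is a tuple $z=(N_1,\dots,N_m,j,\tau)$. Here each $N_i$ is a list of at
most $h$ past intervals, $j$ is the number of the current generator, and $\tau$ is
the first step of the current interval.

\medskip
\noindent{\bf Algorithm Notebooks$(h)$}
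{\small
\medskip\hrule\medskip
\noindent Give the weight $1/m$ to each state with empty lists and $\tau=1$.

\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item Receive $\x_t$. For each state $z$ of positive weight, compute the forecast
$f_{z,t}$ of {\bf AAR} run on the data of the intervals of $N_j$, followed by the
data of $[\tau,t)$.
\item Compute $\gamma_t$ from these forecasts and the normalized weights by
$\subst$. Receive $y_t$.
\item {\bf Loss Update.} Multiply the weight of $z$ by $e^{-(f_{z,t}-y_t)^2/2}$.
\item {\bf Mixing Update.} Each state keeps the share $1-1/T$ of its weight and
sends the share $1/(2mT)$ along each of $2m$ transitions. A transition either
appends $[\tau,t]$ to $N_j$ or does not, then chooses a new $j$ and sets $\tau=t+1$.
Appending to a full list has no effect.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\medskip
}

\begin{theorem}\label{th-time-up}
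Algorithm {\bf Notebooks}$(h)$ uses $T^{2mh+3}(md)^{O(1)}$ arithmetic operations, and
$$
R_T(m,k)\le mB(T)+\frac{k+1}{h+1}B(T)+2k\ln(2mT)+2\ln(em).
$$
For $h=0$ the first term can be omitted.
\end{theorem}

\emph{Proof.} There are at most $mT^{2mh+1}$ states, and one forecast takes
$O(Td^2+d^3)$ operations. The Mixing Update defines a Markov chain on the states.
The weight of a state is the total {\bf AA} weight of the trajectories passing
through it. Thus the algorithm is {\bf AA} with the trajectories as experts and the
law of the chain as the prior.

Fix a composite generator $E$. Consider the trajectory that changes $j$ together
with $E$. Call an interval of $E$ expensive if the loss of the trajectory on it
exceeds the loss of $E$ by more than $B(T)/(h+1)$, and let the trajectory append
exactly the expensive intervals. On the first $h+1$ expensive intervals of one
generator, its forecasts are those of a single run of {\bf AAR} on their
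concatenation. By Proposition~\ref{prop-aar}, each generator therefore has at most
$h$ expensive intervals, with total excess loss at most $B(T)$. The remaining
intervals contribute at most $(k+1)B(T)/(h+1)$. The prior weight of the trajectory
is at least $m^{-1}(2mT)^{-k}(1-1/T)^{T-1}\ge(2mT)^{-k}/(em)$. Now apply
Proposition~\ref{prop-aa}. $\Box$

\medskip

In particular, for $m=2$, fixed $d$ and $c\ge8$, the choice
$h=\lfloor c/4\rfloor-1$ gives running time $O(T^c)$ and
\begin{equation}\label{eq-time}
R_T(k)=O\left((d+k+kd/c)\ln T\right).
\end{equation}

If memory is the scarce resource, one can store summaries of the past instead.

\begin{theorem}\label{th-mem-up}
For any integer $2\le\Delta\le T$ there is a Predictor with
$O((d^2T/\Delta+d\Delta)\ln T)$ bits of memory and
$R_T(m,k)=O(md\ln T+k\ln(mT)+kd\ln\Delta)$.
\end{theorem}

\emph{Proof.} Cut the time scale into cells of length $\Delta$. In each cell run a
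fresh local copy of {\bf Notebooks}$(0)$ with horizon $\Delta$. An expert consists of
$m$ points of a $1/T$-net of the unit ball and a marking of the cells by
$1,\dots,m,*$ with at most $2k$ changes. It uses its $j$th point in cells marked
$j$ and follows the local copy in cells marked $*$. Apply {\bf AA} with the uniform
prior. The logarithm of the number of experts is $O(md\ln T+k\ln(mT))$.

Given $E$, mark by $*$ the cells inside which it switches, and mark the other cells by
the number of the generator. Replacing the generators by points of the net costs at
most $4$. By Theorem~\ref{th-time-up}, a cell with $k'\ge1$ switches costs
$O(k'(d\ln\Delta+\ln m))$. This gives the regret bound.

It is enough to store the data of the current cell and, for each finished cell,
the sums $\sum\x_t\x_t'$, $\sum y_t\x_t$, $\sum y_t^2$ and the loss of the local copy.
They determine all the weights. We round the last number up to a multiple of $1/T$.
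This only lowers the weights and adds at most $1$ to the loss of any expert, so it
adds at most $1$ to the bound. $\Box$

\section{Lower bounds for the regret}

\subsection{Bounded memory}

\begin{theorem}\label{th-mem-low}
There are absolute constants $C,\kappa>0$ such that, if $S\ge1$ and $T\ge C(kd)^6S$,
every Predictor with $S$ bits of memory has
$$
R_T(k)\ge\kappa\,kd\ln(T/S).
$$
\end{theorem}

\emph{Proof.} Put $\ell=\lfloor k/2\rfloor$, $K=648\ell^2S$,
$n=\lfloor\frac16\log_2(T/S)\rfloor$ and $b=(d-1)n$. A word is a string of $b$ signs,
regarded as $d-1$ numbers $\bar u_1,\dots,\bar u_{d-1}$ of $n$ signs each. Draw $\ell$
lists of $K$ independent uniform words. Draw one more uniform word $V$, and write it
over an independent uniformly chosen position in every list.

Go through the lists in order, replacing each word by the examples of the pairs
$(\e_l,\bar u_l)$, $l<d$. We can take $N\le2d\,2^n$. For large $C$ the number of steps
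is at most $\ell KdnN^2\le324(kd)^3S\,8^n\le T$. Let $\vv$ consist of the numbers of
$V$, followed by $1$. By Lemma~\ref{lem-digits}, the copies of $V$ form an $\ell$-fit
of size $\ell b/3$. Lemma~\ref{lem-gain} gives
\begin{equation}\label{eq-mem}
R_T(k)\ge\ell b/9-\sum_{j=1}^\ell\E G_j,
\end{equation}
where $G_j$ is the gain on the $j$th list.

Let $M_j$ be the state of Predictor after $j$ lists. Let $M_j^0$ be its state when $V$
is not inserted, so that $M_j^0$ is independent of $V$. We claim that the total
variation distance between $(M_j,V)$ and $(M_j^0,V)$ is at most $j\sqrt{S/(2K)}$.

To make the induction step, replace $(M_{j-1},V)$ by $(M^0_{j-1},V)$, at the cost of the
previous distance. Then the words $U_1,\dots,U_K$ of the $j$th list, the position $J$
and the initial state are independent, and $V=U_J$. The resulting state $M$ has the
law of $M_j^0$. Since the $U_i$ are independent, the mutual informations satisfy
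$\sum_iI(M;U_i)\le H(M)\le S$. By the Pinsker and Jensen inequalities, $(M,U_J)$ is
within $\sqrt{S/(2K)}$ of the product of its marginals. This proves the claim, and all
these distances are at most $1/36$.

If the state before the $j$th list is independent of $V$, the examples of this list
are fair. In any case, given that state and $V$, the list has density at most $2^b$
with respect to a uniform list. Hence Lemma~\ref{lem-gain} gives
$$
\Pr\{G_j\ge z\}\le\min\left\{e^{-z/2}+1/36,\;2^be^{-z/2}\right\}.
$$
Integrate the first bound over $[0,2b\ln2]$ and the second over larger $z$. We get
$\E G_j\le4+b/25$. For large $C$ we have $b\ge200$, so (\ref{eq-mem}) yields
$R_T(k)\ge\ell b/20$. $\Box$

\medskip

Fix $d$, $k$ and $1/\min\{d,k\}\le\epsilon<1/2$, and take
$\Delta=\lceil T^\epsilon\ln^2T\rceil$ in Theorem~\ref{th-mem-up}. We see that for
large $T$ the optimal regret with $T^{1-\epsilon}$ bits is
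$\Theta(\epsilon kd\ln T)$, with absolute constants.

\subsection{Bounded time: long horizons}

In this section $K=2^n\to\infty$ and all other parameters are fixed. Constants in
$O(\cdot)$ may depend on them. A test is a randomized algorithm. Its advantage is the
absolute difference between its acceptance probabilities on a null and a planted
input. The null input consists of lists of $K$ independent uniform residues.
To plant a tuple means to write its $j$th entry over a random position of the
$j$th list, for every $j$.

\medskip
\noindent{\bf Assumption A} (planted $k$-SUM). {\it For every $c$ there is $r\ge2$ with
the following property. Let $b\ge1$ be any integer, let there be $r+1$ lists modulo
$K^b$, and let the planted tuple be a uniform solution of $u_1+\dots+u_r=u_{r+1}$.
Then every test with running time $O(K^c)$ has advantage less than $K^{-2}$ for all
large $K$.}

\medskip
\noindent{\bf Assumption B} (noisy interpolation). {\it There is $\beta>0$ such that the
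following holds for all positive integers $r<\ell$ and $b$. Let there be $\ell$ lists
modulo a given prime $p\in[K^b,2K^b]$, and let the planted tuple be
$(P(1),\dots,P(\ell))$ for a uniform polynomial $P$ of degree less than $r$. Then no
test with running time $O(K^{\beta r})$ has advantage $1-o(1)$.}

\medskip

The first problem is the sparse planted $k$-SUM problem studied by \citet{ASS24}.
Assumption~A asks only that its exponent be unbounded, but it does so at an inverse
polynomial advantage. The second problem is due to \citet{NaP99}, and attacks on it
are analyzed by \citet{BlN00}. The formulation for a fixed degree, the points
$1,\dots,\ell$ and growing lists is ours. For $\ell=r+1$ it is a sum problem modulo
$p$, after the lists are rescaled. For large $b$, meeting in the middle solves both
problems in time about $K^{r/2}$.

For an integer $u$, let $u[l]=\lfloor u/K^l\rfloor-K\lfloor u/K^{l+1}\rfloor$ be its
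$l$th digit in base $K$, and put $\bar u[l]=(2u[l]+1-K)/K$. Then
$\bar u[l]=\sum_{i=1}^n\sigma_i2^{-i}$, where the $\sigma_i$ are the bits of $u[l]$
written as signs. Suppose that $u=\sum_i\alpha_is_i+e$ in integers. Then
\begin{equation}\label{eq-carry}
u[l]=\sum_i\alpha_is_i[l]+e[l]+c_l-Kc_{l+1},
\end{equation}
where the carries
$c_l=\lfloor u/K^l\rfloor-\sum_i\alpha_i\lfloor s_i/K^l\rfloor-\lfloor e/K^l\rfloor$
satisfy $|c_l|\le1+\sum_i|\alpha_i|$. Thus, for fixed $\alpha_i$ and known $e$, the
difference $\bar u[l]-\sum_i\alpha_i\bar s_i[l]$ belongs to an explicit set of $O(1)$
numbers of size $O(1)$.

Suppose that for each $K$ we are given a family of $O(1)$ arrays $(\a_{j,l})$,
$1\le j\le\ell$, $0\le l<L$, of vectors in $\R^d$ with norms $O(1)$ and entries that
are multiples of $1/K$. We say that $(u_1,\dots,u_\ell)$ is a {\it pattern} if, for one
of the arrays and some $\vv\in[-1,1]^d$ with $v_d=1$,
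$$
\bar u_j[l]=(\a_{j,l}\cdot\vv)\quad\mbox{for all }j,l.
$$

\begin{lemma}\label{lem-pattern}
Let $2\ell\le k$ and $c\ge2$. Suppose that a Predictor with running time $O(T^c)$ has
$R_T(k)\le\frac{\ell L}{60}\ln T$ for all large $T$. Then there is a test with running
time $O(K^{4c+12})$, on $\ell$ lists of $O(K)$ integers from $[0,K^L)$, with two
properties. It accepts independent uniform integers with probability $o(1)$. It
accepts with probability $1-o(1)$ every input that contains a pattern with $u_j$ in
the $j$th list.
\end{lemma}

\emph{Proof.} Fix an array. Replace each integer $u$ of the $j$th list by the examples of
the pairs $(\a_{j,l},\bar u[l])$, $l<L$. There are $O(Kn)$ examples and $N=O(K)$, so
$T=K^4$ steps suffice for large $K$. Compute $\bar G$, and accept if
$\bar G\ge\ell Ln/20$ for at least one array. This takes time $O(T^{c+3})$.

On a uniform input the examples are fair. By Lemma~\ref{lem-digits}, a pattern gives an
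$\ell$-fit of size $\ell Ln/3$ for its array. Both properties now follow from
Corollary~\ref{cor-test}, since $\frac19-\frac{4\ln2}{60}>\frac1{20}$. $\Box$

\begin{theorem}\label{th-npi}
Under Assumption B there is $\kappa>0$ such that, whenever $2\le c\le\kappa\min\{d,k\}$,
every Predictor with running time $O(T^c)$ has
$$
R_T(k)\ge\kappa\frac{kd}{c}\ln T
$$
for infinitely many $T$. Thus (\ref{eq-time}) is optimal in this range up to a constant
factor.
\end{theorem}

\emph{Proof.} Put $r=\lceil(4c+12)/\beta\rceil$, $\ell=\lfloor k/2\rfloor$,
$L=\lfloor(d-1)/r\rfloor$ and $b=L+1$. For small $\kappa$ we have $\ell>r$, $d\ge2r$ and
$\ell L/60\ge kd/(360r)\ge\kappa kd/c$.

Let $s_0,\dots,s_{r-1}\in[0,p)$ be the coefficients of $P$. The planted residues are
$u_j=\sum_ij^is_i-q_jp$, where $0\le q_j\le\sum_ij^i$. Let $\vv$ consist of the $rL$
numbers $\bar s_i[l]$, $l<L$, then zeros, then $1$. By (\ref{eq-carry}), the numbers
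$u_j\bmod K^L$ form a pattern for the family obtained by listing all possible $q_j$
and carries.

If the bound fails, reduce the whole input modulo $K^L$ and apply the test of
Lemma~\ref{lem-pattern}. A planted input is accepted with probability $1-o(1)$. A reduced
null input has density at most $(1+K^L/p)^{\ell K}\le e^\ell$ with respect to the uniform
law, so it is accepted with probability $o(1)$. This contradicts Assumption B. $\Box$

\medskip

A single sum is too weak for this argument. The generator would have to store $r$
numbers in order to explain $r+1$. We therefore iterate the sum along a tree.

\begin{theorem}\label{th-sum}
Under Assumption A, for every $c\ge2$ there is $r$ with the following property. If
$h\ge1$, $k=2(r+1)^h$ and $d\ge2r^h$, then every Predictor with running time $O(T^c)$ has
$$
R_T(k)\ge\frac1{120}\left(1+\frac1r\right)^hd\ln T
$$
for infinitely many $T$. Consequently, if a polynomial-time Predictor has
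$R_T(k)\le(Cd+kg(d))\ln T$ for all $d,k$ and all large $T$, then $g(d)=\Omega(d)$.
\end{theorem}

\emph{Proof.} Take $r$ from Assumption A for the exponent $4c+12$. Put $\ell=(r+1)^h$ and
$L=\lfloor(d-1)/r^h\rfloor\ge d/(2r^h)$. Consider a tree of depth $h$ in which every inner
node has $r+1$ children. A node of depth $i$ will hold a list of integers with $r^{h-i}L$
digits in base $K$.

The root holds one uniform integer. The lists of the children of a node are formed as
follows. Every integer of the node is cut into $r$ pieces of equal length, say $b$ digits,
and their sum modulo $K^b$ is taken as the $(r+1)$th piece. The $j$th piece is given to the
$j$th child. Each child also receives $K-1$ fresh uniform integers, and its list is
shuffled. The $\ell$ lists at the leaves have length $1+h(K-1)$.

Let $\vv$ consist of the $r^hL$ numbers $\bar u[l]$ of the root integer $u$, then zeros,
then $1$. By (\ref{eq-carry}) and induction on the depth, each normalized digit of a
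descendant of $u$ equals $(\a\cdot\vv)$. Here the first $d-1$ entries of $\a$ are fixed
integers, and the last lies in an explicit set of $O(1)$ bounded numbers. So the
descendants of $u$ at the leaves form a pattern. If the bound fails, the test of
Lemma~\ref{lem-pattern} accepts the lists at the leaves with probability $1-o(1)$.

The construction computes $O(K)$ sums. Replace them one at a time by fresh uniform
integers, in order of increasing depth. At the end all integers at the leaves are
independent and uniform, and the test accepts with probability $o(1)$. Hence, for some
fixed depth $i$ and infinitely many $K$, the replacements at nodes of depth $i$ together
change the acceptance probability by at least $1/(2h)$.

Choose one of these replacements uniformly at random. All sums at smaller depths have
already been replaced, so the integers at depth $i$ are independent and uniform. Consider
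the $r+1$ pieces of the chosen integer, each shuffled with the $K-1$ fresh integers of its
child. Before the replacement these lists are a planted input of Assumption A with
$b=r^{h-i-1}L$. After it they are a null input. All other entries at depth $i+1$ are
independent of them and have the same law in both cases. Given an input of Assumption A,
we can therefore sample these other entries, shuffle, continue the construction to the
leaves and run the test. No knowledge of the planted positions is needed. The advantage
is $\Omega(1/K)$ for infinitely many $K$, which is a contradiction.

For the last claim, fix $h$ with $(1+1/r)^h\ge120(C+1)$. Then $k$ is a constant, and
$kg(d)\ge d$ for all $d\ge2r^h$. $\Box$

\subsection{Bounded time: polynomial horizons}

The enumeration of carries takes time exponential in $d$. For polynomial horizons we use
a problem over the real numbers, in which the signals of the nonzero generator are almost
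orthogonal to it. A nearly exact linear dependence is used in a similar way for sparse
regression by \citet{KKMR24}.

The input consists of $\ell$ lists of $K$ blocks, and a block consists of $L$ examples
$(\g,\sigma)$. Under the null law all $\g$ are standard Gaussian vectors in $\R^d$, all
$\sigma$ are uniform signs, and everything is independent. Under the planted law a uniform
unit vector $\s$ is drawn. Then one random block of each list is replaced by $L$
independent examples conditioned on
$$
\sigma(\g\cdot\s)\in[1/d,2/d].
$$
We write $\E_0$ and $\E_1$ for the two expectations. The next bound covers all polynomials
of degree at most $d/(2L)$ and, more generally, functions of low coordinate degree
(see \citealt{Kun24}).

\begin{proposition}\label{prop-ld}
Let $F$ be a sum of square integrable functions, each depending on at most $d/(2L)$
blocks. For all large $d$,
$$
(\E_1F-\E_0F)^2\le3(e^{\ell/K}-1)\,{\rm Var}_0F.
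$$
\end{proposition}

\emph{Proof.} Let $\Lambda_\s$ be the density of a planted block with respect to a null
block. For independent $\s,\s'$ put $\rho=(\s\cdot\s')$ and
$\psi=\E_0\Lambda_\s\Lambda_{\s'}$. For two standard normal variables with correlation
$\rho$, the ratio of the joint density to the product of the marginals at
$u,v\in[1/d,2/d]$ is
$$
\frac{1}{\sqrt{1-\rho^2}}\exp\frac{2\rho uv-\rho^2(u^2+v^2)}{2(1-\rho^2)}
\le\frac{e^{uv\rho/(1+\rho)}}{\sqrt{1-\rho^2}}\le\frac{e^{2/d^2}}{\sqrt{1-\rho^2}}.
$$
So $\psi$ is at most the $L$th power of the right-hand side. The density of $\rho$ is
proportional to $(1-\rho^2)^{(d-3)/2}$. Thus for $jL\le d/2$
$$
\E\psi^j\le e^{1/d}\,\E(1-\rho^2)^{-d/4}
=e^{1/d}\,\frac{{\rm Beta}(\frac12,\frac{d-2}4)}{{\rm Beta}(\frac12,\frac{d-1}2)},
$$
which tends to $\sqrt2$. Since $\psi\ge0$, we get $\E(\psi-1)^j\le1+\E\psi^j\le3$ for large $d$.

The likelihood ratio of the whole input is
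$$
\sum_JK^{-|J|}\,\E_\s\prod_{X\in J}(\Lambda_\s(X)-1),
$$
where $J$ runs over the sets of blocks taken from different lists. The term of $J$ has zero
mean in each of its blocks. Hence the terms are orthogonal, and those with $|J|>d/(2L)$ are
orthogonal to $F$. A term with $|J|=j$ has squared norm $K^{-2j}\E(\psi-1)^j$. So the squared
norms of the remaining nonconstant terms add up to at most
$3\sum_{j\ge1}\binom\ell jK^{-j}\le3(e^{\ell/K}-1)$. The Cauchy--Schwarz inequality
completes the proof. $\Box$

\medskip

This proposition is evidence for the following assumption, not a proof of it.

\medskip
\noindent{\bf Assumption C.} {\it For every fixed $\theta>0$, with $k=\lceil d^\theta\rceil$,
$\ell=\lfloor k/2\rfloor$, $K=(kd)^2$ and $L=\lfloor d/\ln^2d\rfloor$, no test with running
time polynomial in $d$ has advantage $1-o(1)$.}

\begin{theorem}\label{th-slab}
Let $\theta>0$, $k=\lceil d^\theta\rceil$ and $T=4k^3d^7$. Under Assumption C, every
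Predictor with running time polynomial in $d$ and $T$ has $R_T(k)\ge kd/(100\ln^2d)$ for
infinitely many $d$.
\end{theorem}

\emph{Proof.} Replace each $\g$ by $\bb=d\g/3$, with the coordinates rounded to dyadic numbers
within $d^{-2}$. If $\|\bb\|>d^2$, replace $\bb$ by $\0$. Under either law, the probability that
this ever happens is $o(1)$. We can take $N\le2d^2$, so $\ell KLN^2\le T$. Accept if
$\bar G\ge kL/50$.

Under the null law the examples are fair, and the test accepts with probability $o(1)$.
Under the planted law, with probability $1-o(1)$, all margins of $\s$ in the planted blocks
lie in $[1/4,1]$. This is an $\ell$-fit of size $\ell L/4$. If the bound fails for all large
$d$, Corollary~\ref{cor-test} gives $\bar G\ge(\frac1{24}-\frac1{100}-o(1))kL>kL/50$ with
probability $1-o(1)$. This contradicts Assumption C. $\Box$

\section{Conclusion}

The price of recognizing a returning linear generator has been expressed in terms of
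Predictor's resources. In the ranges stated above, a switch costs
$\Theta(\epsilon d\ln T)$ with $T^{1-\epsilon}$ bits of memory and, under Assumption B,
$\Theta((d/c)\ln T)$ in time $O(T^c)$. For fixed $\epsilon$ or $c$, this is within a constant
factor of the cost of learning the generator again.

The memory bounds are unconditional, while the lower bounds on time are not.
Theorems~\ref{th-npi} and~\ref{th-sum} concern the coefficient of $\ln T$, and by themselves
they do not exclude bounds with a higher power of $\ln T$. Theorem~\ref{th-slab} excludes
such bounds, but it relies on Assumption C. It remains open to derive that theorem from an
established conjecture.

\begin{thebibliography}{99}

\bibitem[Abboud et~al.(2014)]{ALW14}
A.~Abboud, K.~Lewi, R.~Williams. Losing weight by gaining edges. {\it ESA}, 2014.

\bibitem[Agrawal et~al.(2024)]{ASS24}
S.~Agrawal, S.~Saha, N.~I.~Schwartzbach, A.~Vanukuri, P.~N.~Vasudevan.
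$k$-SUM in the sparse regime: complexity and applications. {\it CRYPTO}, 2024.

\bibitem[Assos et~al.(2026)]{ABH26}
A.~Assos, A.~Brahmbhatt, E.~Hazan. Tracking a small set of experts in online convex
optimization. arXiv:2610.20416, 2026.

\bibitem[Azoury and Warmuth(2001)]{AzW01}
K.~Azoury, M.~Warmuth. Relative loss bounds for on-line density estimation with the
exponential family of distributions. {\it Machine Learning}, 43, 2001.

\bibitem[Balcan et~al.(2015)]{BBV15}
M.-F.~Balcan, A.~Blum, S.~Vempala. Efficient representations for lifelong learning and
autoencoding. {\it COLT}, 2015.

\bibitem[Bleichenbacher and Nguyen(2000)]{BlN00}
D.~Bleichenbacher, P.~Nguyen. Noisy polynomial interpolation and noisy Chinese
remaindering. {\it EUROCRYPT}, 2000.

\bibitem[Bousquet and Warmuth(2002)]{BoW02}
O.~Bousquet, M.~Warmuth. Tracking a small set of experts by mixing past posteriors.
{\it Journal of Machine Learning Research}, 3, 2002.

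\bibitem[Chen et~al.(2022)]{CPP22}
X.~Chen, C.~Papadimitriou, B.~Peng. Memory bounds for continual learning. {\it FOCS}, 2022.

\bibitem[Hazan and Seshadhri(2009)]{HaS09}
E.~Hazan, C.~Seshadhri. Efficient learning algorithms for changing environments.
{\it ICML}, 2009.

\bibitem[Herbster et~al.(2020)]{HPT20}
M.~Herbster, S.~Pasteris, L.~Tse. Online multitask learning with long-term memory.
{\it NeurIPS}, 2020.

\bibitem[Herbster and Warmuth(1998)]{HeW98}
M.~Herbster, M.~Warmuth. Tracking the best expert. {\it Machine Learning}, 32, 1998.

\bibitem[Kelner et~al.(2024)]{KKMR24}
J.~Kelner, F.~Koehler, R.~Meka, D.~Rohatgi. Lasso with latents: efficient estimation,
covariate rescaling, and computational-statistical gaps. {\it COLT}, 2024.

\bibitem[Kunisky(2024)]{Kun24}
D.~Kunisky. Low coordinate degree algorithms I: universality of computational thresholds
for hypothesis testing. arXiv preprint, 2024.

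\bibitem[Lovett and Zhang(2023)]{LoZ23}
S.~Lovett, J.~Zhang. Streaming lower bounds and asymmetric set-disjointness.
{\it FOCS}, 2023.

\bibitem[Naor and Pinkas(1999)]{NaP99}
M.~Naor, B.~Pinkas. Oblivious transfer and polynomial evaluation. {\it STOC}, 1999.

\bibitem[Szarek(1976)]{Sza76}
S.~Szarek. On the best constants in the Khinchin inequality.
{\it Studia Mathematica}, 58, 1976.

\bibitem[Vovk(1998)]{Vov98}
V.~Vovk. A game of prediction with expert advice.
{\it Journal of Computer and System Sciences}, 56, 1998.

\bibitem[Vovk(2001)]{Vov01}
V.~Vovk. Competitive on-line statistics. {\it International Statistical Review}, 69, 2001.

\bibitem[V'yugin and Trunov(2023)]{VT23}
V.~V'yugin, V.~Trunov. Prediction of locally stationary data using expert advice.
arXiv preprint, 2023.

\end{thebibliography}

\end{document}
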